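\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Pk}{\mathcal{P}_k}
\newcommand{\vt}{\vartheta}
\newcommand{\eps}{\varepsilon}
\newcommand{\He}{\mathsf{H}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title{Sharp Global Guarantees for Combining\\ Control Variates with Exponential Tilting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A simulation estimator that uses both control variates and importance sampling can be tuned by alternately updating the control coefficients and the sampling law. When the law ranges over an exponential family, each update is a convex problem but the joint problem is not. We ask how far from optimal a fixed point of the updates can be. We show that its second moment exceeds the global minimum by a factor of at most $\exp\{2(\sigma^2-1)_+\}$, where $\sigma$ depends on the controls and the sampling family but not on the simulation output. The threshold $\sigma=1$ and the exponent $2\sigma^2$ are sharp. For a Gaussian change of drift with polynomial controls of degree $k$, the worst factor is $e^{(8+o(1))k}$, regardless of the dimension and the number of controls. In that setting, a doubly logarithmic number of updates gives a constant-factor approximation, and a dimension-free number of restarts improves the factor to $1+\eps$. Exact optimization is NP-hard, even with linear controls.
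\end{abstract}

\noindent\textbf{Abbreviations:} CV, control variates; LR, likelihood ratio; CVLR, control variates likelihood ratio; AU-CVLR, alternating updates CVLR.

\section{Introduction}\label{sec:intro}

Suppose we wish to estimate $\theta=\E[Y(X)]$ by simulation, where the input $X$ has the native law $P_0$ and $\E$ denotes expectation under $P_0$. Two tools are available: a vector of controls $g(X)\in\R^d$ with known mean $\gamma$, and a family of alternative laws from which to draw $X$. The CVLR estimator of \citet{hp26} uses both. It draws $X\sim Q$ and returns
\[
R_\beta(X)\,\frac{dP_0}{dQ}(X),\qquad R_\beta:=Y-\beta^\top(g-\gamma).
\]
The estimator is unbiased, so $\beta$ and $Q$ are chosen to minimize its second moment. Henderson and Pasupathy propose minimizing over $\beta$ and $Q$ in turn, a scheme they call AU-CVLR. They prove that its fixed points are globally optimal for a regularized problem in which $Q$ may be any law equivalent to $P_0$.

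That proof uses the convexity of the set of laws. Yet their two applied examples use independent Bernoulli laws and Brownian changes of drift, and neither set is convex. Both are exponential families,
\[
L_\vt:=\frac{dP_0}{dQ_\vt}=\exp\{-\vt^\top T+\psi(\vt)\},\qquad
\psi(\vt):=\log\E[e^{\vt^\top T}],\qquad \vt\in\Theta\subseteq\R^n,
\]
for which the unregularized design problem is
\begin{equation}\label{eq:master}
M^\star:=\inf_{\beta\in\R^d,\ \vt\in\Theta}M(\beta,\vt),\qquad
M(\beta,\vt):=\E[R_\beta^2L_\vt].
\end{equation}
In their option-pricing example, \eqref{eq:master} is handled by a grid search over two drift parameters. A grid is unaffordable with many parameters, whereas each alternating update remains a convex problem. We therefore ask: \emph{in an exponential family, how much can be lost by alternating instead of optimizing globally?}

A small example shows that something can be lost. Let $P_0=N(0,1)$, $Q_\vt=N(\vt,1)$, $g(x)=x$, and $Y(x)=1+c(x^2-1)$ with $c>0$ small. By symmetry, the control alone is useless, and so is the drift alone. Thus $(\beta,\vt)=(0,0)$ is a fixed point, with variance $2c^2$. However, the calculation in Section~\ref{sec:hard} gives
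\[
\min_\beta M(\beta,\vt)=e^{\vt^2}\left\{\frac{(1-c\vt^2)^2}{1+\vt^2}+2c^2\right\},
\]
and at $\vt^2=2c$ the variance is $O(c^3)$. The control cancels the first-order effect of the drift, and the second-order effect then matches the curvature of $Y$.

The example rules out a bound on the ratio of variances. We show that there is nevertheless a bound on the ratio of second moments, the objective in \eqref{eq:master}, and that it holds for every output $Y$. Since $M/\theta^2$ is one plus the squared relative error, this is the comparison that matters when relative errors are large, as in rare-event simulation.

We make four contributions.
\begin{enumerate}
\item In any exponential family, every fixed point has $M\le e^{2(\sigma^2-1)_+}M^\star$, where $\sigma$ is a quantity we call the spread of the controls (Theorem~\ref{thm:fixed}). For Gaussian drifts and polynomial controls of degree $k$, this gives $M\le e^{8k-2}M^\star$ (Corollary~\ref{cor:poly}).
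\item The threshold $\sigma=1$ and the exponents $2\sigma^2$ and $8k$ are sharp, even among local minima (Theorem~\ref{thm:sharp}).
\item For Gaussian drifts and controls of fixed degree, $O(\log\log(M_{\rm CV}/M^\star))$ updates give a constant-factor approximation, where $M_{\rm CV}$ is the pure-CV second moment (Theorem~\ref{thm:rate}). A further number of updates that depends only on $k$ and $\eps$ gives a $(1+\eps)$-approximation (Theorem~\ref{thm:scheme}).
\item Computing $M^\star$ to inverse-polynomial accuracy is NP-hard for a cubic output and linear controls (Theorem~\ref{thm:hard}).
\end{enumerate}
Throughout, expectations and updates are exact; we do not analyze pilot-sample error.

Section~\ref{sec:lit} discusses earlier work. Section~\ref{sec:fixed} bounds the loss at a fixed point, Section~\ref{sec:alg} gives the algorithmic results, and Section~\ref{sec:examples} constructs the worst cases.

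\section{Literature}\label{sec:lit}

Each half of \eqref{eq:master} is well understood. The choice of $\beta$ is a least-squares problem \citep[\S4.1]{gla04}. Convexity of the second moment in a Gaussian drift underlies the methods of \citet{aro04} and \citet{jl09}, and \citet{rb14} exploit convexity in the natural parameter of a general exponential family.

The global results we know for the joint problem concern convex sets of laws. \citet{oz00} combine mixture sampling with controls built from the mixture components. \citet{ho14} prove that the variance is jointly convex in the mixture weights and control coefficients, and \citet{hp26} establish joint convexity in the nonparametric case.

Adaptive procedures that tune a sampling parameter together with control coefficients were developed by \citet{kaw07,kaw20}. Other combinations of adaptive importance sampling and control variates appear in \citet{lpsz22} and \citet{dbm22}. We are not aware of an earlier bound comparing an arbitrary fixed point of \eqref{eq:master} with its global minimum, or of a complexity result for \eqref{eq:master}.

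Several of our tools are borrowed. Eliminating $\beta$ is the variable projection of \citet{gp73}. Finding the important directions of a function from a matrix of smoothed gradients is an idea from active subspaces \citep{con15} and Gaussian learning theory \citep{dmn19,dkktz24}. Reductions based on the theorem of \citet{ms65} are standard for polynomial optimization on spheres; see \citet{hl13}. The main new ingredient is the near-convexity inequality in Theorem~\ref{thm:near}.

\section{Parametric CVLR and Its Fixed Points}\label{sec:fixed}

Let $\C:=\{\beta^\top(g-\gamma):\beta\in\R^d\}$, with $d\ge1$, be the space of centered controls. We assume the following throughout.
\begin{enumerate}
\item[(A1)] The set $\Theta$ is closed and convex and contains $0$. Both $\psi(\vt)$ and $\E[(1+Y^2+|g|^2)e^{-\vt^\top T}]$ are finite on an open set containing $\Theta$.
\item[(A2)] The variables $Y,g_1-\gamma_1,\dots,g_d-\gamma_d$ are linearly independent in $L^2(P_0)$.
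\end{enumerate}
Assumption (A1) permits differentiation under the expectation. Assumption (A2) excludes only redundant controls and the trivial case $Y\in\C$.

By the \emph{Gaussian case} we mean that $P_0=N(0,I_n)$, $T(x)=x$, and the open set in (A1) is $\R^n$. The last condition holds if $Y$ and $g$ have a finite moment of some order above two. Here $Q_\vt=N(\vt,I_n)$, and completing the square gives
\begin{equation}\label{eq:shift}
\E[F(X)L_\vt(X)]=e^{|\vt|^2}\,\E[F(X-\vt)].
\end{equation}

\subsection{Alternating Updates}

By (A2), $M(\cdot,\vt)$ has a unique minimizer $\beta(\vt)$, which is smooth in $\vt$, and the minimum is positive. Define
\[
J(\vt):=\log M(\beta(\vt),\vt).
\]
One \emph{sweep} of parametric AU-CVLR consists of the updates
\begin{align}
\beta_{j+1}&=\beta(\vt_j),\tag{CV-side}\\
\vt_{j+1}&\in\argmin_{\vt\in\Theta}M(\beta_{j+1},\vt).\tag{LR-side}
\end{align}
A \emph{fixed point} is a pair $(\bar\beta,\bar\vt)$ in which each component minimizes $M$ given the other.

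For fixed $\beta$, the function $\log M(\beta,\cdot)$ is the sum of $\psi$ and a log-Laplace transform. It is therefore convex, and $1$-strongly convex in the Gaussian case. By the envelope theorem, $\log M(\beta(\bar\vt),\cdot)$ and $J$ have the same gradient at $\bar\vt$. Hence $(\beta(\bar\vt),\bar\vt)$ is a fixed point exactly when
\begin{equation}\label{eq:stationary}
\nabla J(\bar\vt)^\top(\vt-\bar\vt)\ge0\qquad\text{for all }\vt\in\Theta.
\end{equation}
In particular, every local minimizer of $J$ gives a fixed point.

\subsection{Near-Convexity}

For a nonzero $p\in\C$, let $\pi_{p,\vt}$ be the probability measure proportional to $p^2L_\vt\,dP_0$. It describes which inputs produce the second moment of the weighted control $pL_\vt$ under $Q_\vt$. Also let
\[
\omega(s):=\int_0^1\min\{s^2t,\,2s\}\,dt=
\begin{cases}s^2/2,&0\le s\le2,\\ 2s-2,&s\ge2.\end{cases}
\]
The next theorem bounds the failure of convexity of $J$ by $\omega$. The point is that $\omega$ grows only linearly, so the divergence term dominates it at long range.

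\begin{theorem}[Near-convexity of the profiled objective]\label{thm:near}
Let $\vt,\vt+v\in\Theta$, and suppose that $s\ge0$ satisfies
\[
\var_{\pi_{p,\vt+tv}}(v^\top T)\le s^2\qquad\text{for all }p\in\C\setminus\{0\},\ t\in[0,1].
\]
Then
\[
J(\vt+v)\ge J(\vt)+\nabla J(\vt)^\top v+\KL(Q_\vt\,\|\,Q_{\vt+v})-\omega(s).
\]
\end{theorem}

\begin{proof}
We first reduce to one control. Let $f=R_{\beta(\vt)}$, and choose a nonzero $p\in\C$ with $R_{\beta(\vt+v)}\in f+\R p$. Put
\[
Z:=-v^\top T,\qquad
\langle r,r'\rangle_t:=\E[rr'e^{-\vt^\top T+tZ}],\qquad
F(t):=\log\min_{c\in\R}\|f-cp\|_t^2 .
\]
The function $F$ agrees with $t\mapsto(J-\psi)(\vt+tv)$ at $t=0$ and $t=1$. By the envelope theorem, their derivatives agree at $t=0$. Since
$\KL(Q_\vt\|Q_{\vt+v})=\psi(\vt+v)-\psi(\vt)-\nabla\psi(\vt)^\top v$,
it suffices to prove
\begin{equation}\label{eq:slope}
F'(t)\ge F'(0)-\min\{s^2t,\,2s\},\qquad 0\le t\le1,
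\end{equation}
and integrate.

For nonzero $r$ in the plane $\mathrm{span}\{f,p\}$, let $m_r(t):=\langle r,Zr\rangle_t/\|r\|_t^2$. This is the mean of $Z$ under an exponential tilt. Its derivative is the corresponding variance, so $m_r$ is nondecreasing, and $m_p'\le s^2$. Consequently
\[
\lambda_-(t):=\min_r m_r(t)\quad\text{and}\quad\lambda_+(t):=\max_r m_r(t)
\]
are nondecreasing.

Let $f_t$ be the residual attaining the minimum in $F(t)$. Then $\langle f_t,p\rangle_t=0$ and $F'(t)=m_{f_t}(t)$. In the orthonormal basis $f_t/\|f_t\|_t$, $p/\|p\|_t$, the form $\langle\cdot,Z\,\cdot\rangle_t$ has matrix
\[
\begin{pmatrix}F'(t)&b(t)\\ b(t)&m_p(t)\end{pmatrix},
\qquad
b(t)=\frac{\langle f_t,(Z-m_p(t))p\rangle_t}{\|f_t\|_t\|p\|_t},
\]
and its eigenvalues are $\lambda_\pm(t)$. Cauchy--Schwarz gives $b^2\le s^2$. The trace and the characteristic polynomial give
\begin{equation}\label{eq:twobytwo}
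F'=\lambda_-+\lambda_+-m_p,\qquad
(\lambda_+-F')(F'-\lambda_-)=b^2\le s^2,
\end{equation}
where both factors are nonnegative. The first identity implies $F'(t)\ge F'(0)-s^2t$.

For the other half of \eqref{eq:slope}, let $\mu:=(\lambda_-+\lambda_+)/2$ and use the second relation in \eqref{eq:twobytwo}. If $F'(t)\ge\mu(t)$, then
\[
F'(t)\ge\lambda_+(t)-s\ge\lambda_+(0)-s\ge F'(0)-s.
\]
If $F'(0)\le\mu(0)$, then
\[
F'(0)\le\lambda_-(0)+s\le\lambda_-(t)+s\le F'(t)+s.
\]
In the remaining case, continuity gives $t_0\in(0,t)$ with $F'(t_0)=\mu(t_0)$. There $\lambda_+-\lambda_-\le2s$, so
\[
F'(t)\ge\lambda_-(t_0)\ge\lambda_+(t_0)-2s\ge F'(0)-2s.\qedhere
\]
\end{proof}

\subsection{Approximate Optimality}

We say that the controls have \emph{spread at most $\sigma$} if
\begin{equation}\label{eq:spread}
\var_{\pi_{p,\vt+tv}}(v^\top T)\le2\sigma^2\KL(Q_\vt\,\|\,Q_{\vt+v})
\end{equation}
for all nonzero $p\in\C$, all $\vt,\vt+v\in\Theta$, and all $t\in[0,1]$. The output $Y$ plays no part in this definition. In the Gaussian case, the right side is $\sigma^2|v|^2$.

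\begin{theorem}[Approximate optimality of fixed points]\label{thm:fixed}
If the controls have spread at most $\sigma$, then every fixed point satisfies
\[
M(\bar\beta,\bar\vt)\le\exp\{2(\sigma^2-1)_+\}\,M^\star .
\]
In particular, every fixed point is globally optimal if $\sigma\le1$.
\end{theorem}

\begin{proof}
Let $\vt\in\Theta$ and $h:=\{2\KL(Q_{\bar\vt}\|Q_\vt)\}^{1/2}$. Theorem~\ref{thm:near} and \eqref{eq:stationary} give
\[
J(\bar\vt)-J(\vt)\le\omega(\sigma h)-h^2/2 .
\]
If $\sigma\le1$, the right side is nonpositive because $\omega(s)\le s^2/2$. Let $\sigma>1$. For $\sigma h\le2$, the right side is $(\sigma^2-1)h^2/2\le2(\sigma^2-1)$. For $\sigma h\ge2$, it is $2\sigma h-2-h^2/2\le2\sigma^2-2$.
\end{proof}

Write $\Pk$ for the polynomials of total degree at most $k$, where $k\ge1$. Write $\|\cdot\|$ for the $L^2(P_0)$ norm, and $\He_j$ for the orthonormal Hermite polynomials, which satisfy
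\begin{equation}\label{eq:hermite}
z\He_j(z)=\sqrt{j+1}\,\He_{j+1}(z)+\sqrt j\,\He_{j-1}(z).
\end{equation}

\begin{corollary}[Polynomial controls]\label{cor:poly}
Suppose $\C\subseteq\Pk$.
\begin{enumerate}
\item[(a)] In the Gaussian case, \eqref{eq:spread} holds on all of $\R^n$ with $\sigma^2=4k$, and with $\sigma^2=3$ if $k=1$. Thus every fixed point has $M\le e^{8k-2}M^\star$, and $M\le e^4M^\star$ if the controls are linear.
\item[(b)] Suppose the inputs are independent Bernoulli variables, $T(x)=x$, and every $Q_\vt$ with $\vt\in\Theta$ has success probabilities in $[\delta,1-\delta]$. Then \eqref{eq:spread} holds with $\sigma^2=4(k+1)/\{\delta(1-\delta)\}$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) By \eqref{eq:shift}, $\pi_{p,\vt}$ is a translate of the law proportional to $q^2dP_0$, where $q=p(\cdot-\vt)\in\Pk$. After a rotation, it suffices to bound $\|z_1q\|^2/\|q\|^2$. Write $q=\sum_{j\le k}\He_j(z_1)q_j(z_2,\dots,z_n)$. By \eqref{eq:hermite},
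\[
\|z_1q\|^2=\sum_j(2j+1)\|q_j\|^2+2\sum_{j\ge2}\sqrt{j(j-1)}\,\E[q_jq_{j-2}]
\le\bigl(2k+1+2\sqrt{k(k-1)}\bigr)\|q\|^2 .
\]
The constant is at most $4k$, and equals $3$ when $k=1$.

(b) The measure $L_\vt\,dP_0$ is proportional to a product Bernoulli law, with means $\mu_i$, say. Work in $L^2$ of that law. Put $s_i=\sqrt{\mu_i(1-\mu_i)}$, and use the orthonormal basis $\chi_S=\prod_{i\in S}(x_i-\mu_i)/s_i$. Let $a_i\chi_S=\mathbf 1\{i\in S\}\chi_{S\setminus\{i\}}$. Multiplication by $v^\top(x-\mu)$ is the operator
\[
\sum_iv_is_ia_i+\sum_iv_is_ia_i^*+\sum_iv_i(1-2\mu_i)a_i^*a_i .
\]
Since $\sum_ia_i^*a_i\chi_S=|S|\chi_S$, Cauchy--Schwarz bounds the norm of the first sum on $\Pk$ by $|v|\sqrt k/2$. The same bound on $\mathcal P_{k+1}$ shows that its adjoint has norm at most $|v|\sqrt{k+1}/2$ on $\Pk$. The third sum is diagonal, with entries of size at most $|v|\sqrt k$ on $\Pk$. The variance in \eqref{eq:spread} is therefore at most $4(k+1)|v|^2$. Finally, $\nabla^2\psi\succeq\delta(1-\delta)I$ on $\Theta$, so $2\KL(Q_\vt\|Q_{\vt+v})\ge\delta(1-\delta)|v|^2$.
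\end{proof}

\begin{remark}[Rare events]
Consider a sequence of problems with $\theta\to0$ and bounded spread, allowing the dimension to grow. If some sequence of designs has bounded relative error, then so does every sequence of fixed points. The same is true of logarithmic efficiency.
\end{remark}

\begin{remark}[Other controls]
In the Gaussian case with compact $\Theta$, any controls satisfying (A1) and (A2) have finite spread, by continuity and compactness. Thus Theorem~\ref{thm:fixed} also covers the put and stock-price controls of \citet{hp26} on the convex hull of their grid.
\end{remark}

\section{A Global Approximation Algorithm}\label{sec:alg}

In this section we consider the Gaussian case with $\C\subseteq\Pk$. The output $Y$ remains arbitrary. Theorem~\ref{thm:near} applies on all of $\R^n$ with $s=2\sqrt k\,|v|$. Since $\omega(s)\le s^2/2$, the function $J+2k|\cdot|^2$ is convex. Since $\omega(s)\le2s$,
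\begin{equation}\label{eq:growth}
J(\vt+v)\ge J(\vt)+\nabla J(\vt)^\top v+\tfrac12|v|^2-4\sqrt k\,|v| .
\end{equation}
In particular, $J$ is coercive and has a minimizer $\vt^\star$ on $\Theta$.

\subsection{Progress of the Alternating Updates}

We first bound the cost of using control coefficients fitted at the wrong drift.

\begin{lemma}\label{lem:stale}
For all $u,\vt\in\R^n$, we have $\log M(\beta(u),\vt)\le J(\vt)+4k|\vt-u|^2$.
\end{lemma}

\begin{proof}
Write $f=R_{\beta(u)}$ and $f-p=R_{\beta(\vt)}$. We may assume $p\ne0$. In this proof, norms and inner products are those of $L^2(L_\vt\,dP_0)$. The normal equations at $\vt$ and at $u$ say that $f-p\perp p$ and $f\perp pL_u/L_\vt$. Let $\varphi$ be the angle between $p$ and $pL_u/L_\vt$. Then
$\|p\|^2=\langle f,p\rangle\le\|f\|\|p\|\sin\varphi$, and hence
\[
\|f-p\|^2=\|f\|^2-\|p\|^2\ge\|f\|^2\cos^2\varphi .
\]
With $\Lambda(w):=\log\E[p^2e^{-w^\top X}]$, we have
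\[
\log\cos^2\varphi=2\Lambda(u)-\Lambda(\vt)-\Lambda(2u-\vt)\ge-4k|\vt-u|^2,
\]
because $\nabla^2\Lambda\preceq4kI$ by Corollary~\ref{cor:poly}(a).
\end{proof}

\begin{theorem}[Progress of parametric AU-CVLR]\label{thm:rate}
Let $\Delta_j:=J(\vt_j)-\log M^\star$ and $\tau:=1/(16k+1)$. From any $\vt_0\in\Theta$,
\begin{equation}\label{eq:rate}
\Delta_{j+1}\le(1-\tau)\Delta_j+64k\tau,\qquad\text{so that}\qquad
\Delta_j\le(1-\tau)^j\Delta_0+64k .
\end{equation}
Moreover, $\Delta_j$ is nonincreasing and $\lim_j\Delta_j\le8k-2$.
\end{theorem}

\begin{proof}
Let $h=|\vt^\star-\vt_j|$ and $u=(1-\tau)\vt_j+\tau\vt^\star$. Apply \eqref{eq:growth} from $u$ to $\vt_j$ and from $u$ to $\vt^\star$, and average with weights $1-\tau$ and $\tau$. The gradient terms cancel, leaving
\[
J(u)-\log M^\star\le(1-\tau)\Delta_j+\tau(1-\tau)\bigl(8\sqrt k\,h-h^2/2\bigr).
\]
By Lemma~\ref{lem:stale}, $J(\vt_{j+1})\le\log M(\beta(\vt_j),u)\le J(u)+4k\tau^2h^2$. Since $4k\tau=(1-\tau)/4$ and $8\sqrt k\,h-h^2/4\le64k$, we obtain \eqref{eq:rate}.

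Neither update increases $M$, so $\Delta_j$ is nonincreasing and the iterates are bounded. Let $\bar\vt$ be a limit point. Pass to the limit along the corresponding subsequence in $e^{J(\vt_{j+1})}\le M(\beta(\vt_j),\vt)$. This gives $e^{J(\bar\vt)}\le M(\beta(\bar\vt),\vt)$ for all $\vt\in\Theta$. Thus $(\beta(\bar\vt),\bar\vt)$ is a fixed point, and Corollary~\ref{cor:poly}(a) applies.
\end{proof}

The quantity that contracts in \eqref{eq:rate} is already a logarithm. From the native law, $\Delta_0=\log(M_{\rm CV}/M^\star)$, which explains the doubly logarithmic count in Section~\ref{sec:intro}.

\subsection{Locating Better Designs}

We next show that a substantially better design can be detected by examining a bounded number of directions. Let $f$ be the shifted residual $R_{\beta(\vt)}(\cdot-\vt)$, scaled so that $\|f\|=1$. Let $f^{(j)}$ be the degree-$j$ part of its expansion in the basis $\prod_i\He_{\alpha_i}(z_i)$. For an integer $K\ge2$, put $\varrho=1-1/K$ and
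\[
\Gamma_K(\vt):=\sum_{j\ge1}\varrho^{\,j-1}\,\E\bigl[\nabla f^{(j)}(\nabla f^{(j)})^\top\bigr].
\]
This matrix is positive semidefinite, and
\begin{equation}\label{eq:trace}
\operatorname{tr}\Gamma_K(\vt)=\sum_{j\ge1}j\varrho^{\,j-1}\|f^{(j)}\|^2\le K .
\end{equation}
It can be computed without the expansion. If $Z,Z'$ are jointly Gaussian standard vectors with cross-covariance $\varrho I$, integration by parts gives
\[
\Gamma_K(\vt)=\E\left[f(Z)f(Z')\left\{\frac{(Z-\varrho Z')(Z'-\varrho Z)^\top}{(1-\varrho^2)^2}+\frac{\varrho I}{1-\varrho^2}\right\}\right].
\]

We use the Gaussian hypercontractive inequality \citep[Chapter~5]{jan97} and its consequence by H\"older's inequality:
\begin{equation}\label{eq:hyper}
(\E q^4)^{1/4}\le3^{k/2}\|q\|,\qquad \|q\|\le3^k\,\E|q|,\qquad q\in\Pk .
\end{equation}

\begin{lemma}\label{lem:hidden}
Let $\eps\in(0,1/4)$ and $H:=18\sqrt k$. There are $t\in(0,\eps/(16kH^2)]$, an integer $K$, and $\delta>0$, depending only on $k$ and $\eps$, with the following property. If
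\[
|v|\le H,\qquad J(\vt+tv)\ge J(\vt)-\eps t,\qquad v^\top\Gamma_K(\vt)v\le\delta^2,
\]
then $e^{J(\vt+v)}\ge(1-3\eps)e^{J(\vt)}$. For fixed $k$, the quantities $1/t$, $K$, and $1/\delta$ are polynomially bounded in $1/\eps$.
\end{lemma}

\begin{proof}
Put $A=3^ke^{H^2/2}$ and $B=A/(\eps t)$. Take $t=c_k\eps$, with $c_k>0$ small enough that $16kH^2t\le\eps$ and $B^t\le2$ for all $\eps\in(0,1/4)$. Define $\zeta$ by
\begin{equation}\label{eq:zeta}
\zeta\,(4/t+8\cdot3^kB)=\eps ,
\end{equation}
and note that $2\zeta\le3^{-k}$. We choose $K$ and $\delta$ in Step 2.

Let $h=|v|$. If $2kh^2\le\eps$, then convexity of $a\mapsto J(\vt+av)+2kh^2a^2$ gives $J(\vt+v)-J(\vt)\ge-\eps-2kh^2\ge-2\eps$, which suffices. So assume $2kh^2>\eps$, and rotate coordinates so that $v=(-h,0,\dots,0)$. Define
\[
s:=2v^\top\vt,\qquad w_a(z):=e^{az_1+a^2/2},\qquad W_a:=e^{as}w_{ah}.
\]
Then $W_a(z)=(L_{\vt+av}/L_\vt)(z-\vt)$. The shifted controls form a space $\C'\subseteq\Pk$ orthogonal to $f$, and \eqref{eq:shift} gives
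\[
e^{J(\vt+av)-J(\vt)}=\min_{p\in\C'}\E[(f-p)^2W_a].
\]
Let $\rho$ be this minimum at $a=1$. We may assume $\rho<1$.

\emph{Step 1: bounding $s$.} The weight $W_a$ is convex in $a$ and $W_0=1$, so $W_1\ge\ell:=1+(W_t-1)/t$. The hypothesis on $J(\vt+tv)$ gives, for every $p\in\C'$,
\begin{equation}\label{eq:ell}
\E[(f-p)^2\ell]\ge\Bigl(1-\frac1t\Bigr)(1+\|p\|^2)+\frac{1-\eps t}{t}\ge1-\eps-\frac{\|p\|^2}{t}.
\end{equation}
From now on, let $p$ attain $\rho$. If $\|p\|^2\le\eps t$, then \eqref{eq:ell} completes the proof. Otherwise, Cauchy--Schwarz and \eqref{eq:hyper} give
\[
\|p\|^4=\bigl(\E[(f-p)p]\bigr)^2\le\rho\,e^{-s}\,\E[p^2/w_h]\le e^{-s}A\|p\|^2 .
\]
Hence $e^s\le B$ and $e^{ts}\le2$.

\emph{Step 2: splitting the residual.} Write $f=y+b$, where $y$ collects the Hermite terms with $\alpha_1=0$ and $|\alpha|\le k$. Then $y\in\Pk$ does not depend on $z_1$, and $\E[by]=0$. We claim that $K$ and $\delta$ can be chosen so that
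\begin{equation}\label{eq:weak}
|\E[b\,q\,w_a]|\le\zeta\|q\|\qquad\text{for all }q\in\Pk,\ 0\le a\le H .
\end{equation}
By \eqref{eq:hyper} and $\|\partial_1q\|\le\sqrt k\,\|q\|$, both $\|qw_a\|$ and $\|\partial_1(qw_a)\|$ are at most $A'\|q\|$, where $A'$ depends only on $k$. The expansion of $qw_a$ involves only indices with $|\alpha|-\alpha_1\le k$. Among these, $b$ has no terms with $\alpha_1=0$. Since $\varrho^{K-1}\ge1/e$, its terms with $1\le\alpha_1\le K-k$ have total squared norm at most
\[
e\,\Gamma_K(\vt)_{11}\le e\delta^2/h^2\le2ek\delta^2/\eps .
\]
The part of $qw_a$ with $\alpha_1>K-k$ has norm at most $\|\partial_1(qw_a)\|/\sqrt{K-k}$. Therefore
\[
|\E[bqw_a]|\le A'\bigl\{\delta\sqrt{2ek/\eps}+(K-k)^{-1/2}\bigr\}\|q\| .
\]
This gives \eqref{eq:weak} with $K$ and $1/\delta$ polynomially bounded in $1/\eps$.

\emph{Step 3: bounding the two parts.} With $q:=y-p\in\Pk$,
\[
\rho=\E[b^2W_1]+e^sS,\qquad S:=\E[q^2w_h]+2\E[bqw_h].
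\]
For the first term, convexity of the exponential gives
\[
\E\ell=1+\frac{e^{ts}-1}{t}+e^{ts}\,\frac{e^{t^2h^2}-1}{t}\le e^s+4tH^2\le e^s+\eps .
\]
Also $|\E[by\ell]|=t^{-1}e^{ts}|\E[byw_{th}]|\le2\zeta/t$ by \eqref{eq:weak}. Using \eqref{eq:ell} with the zero control,
\begin{equation}\label{eq:first}
\E[b^2W_1]\ge\E[b^2\ell]=\E[f^2\ell]-\|y\|^2\E\ell-2\E[by\ell]
\ge1-2\eps-e^s\|y\|^2-4\zeta/t .
\end{equation}

For the second term, note that $\E[1/w_h]=1$ and that $y$ is independent of $z_1$. Thus $\E[q^2w_h]\ge2\E[qy]-\E[y^2/w_h]=2\E[qy]-\|y\|^2$. Since $p\perp f$, we have $\E[qy]=\E[qf]-\E[qb]=\|y\|^2-\E[qb]$. By \eqref{eq:weak}, it follows that
\[
S\ge\|y\|^2-4\zeta\|q\| .
\]
Cauchy--Schwarz and \eqref{eq:hyper} also give $\E[q^2w_h]\ge(\E|q|)^2\ge9^{-k}\|q\|^2$. Hence $S\ge9^{-k}\|q\|^2-3^{-k}\|q\|\ge2$ whenever $\|q\|\ge2\cdot3^k$. In all cases, then,
\[
S\ge\|y\|^2-8\cdot3^k\zeta .
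\]
Multiply by $e^s$ and add \eqref{eq:first}. The terms $e^s\|y\|^2$ cancel, and $e^s\le B$ together with \eqref{eq:zeta} gives $\rho\ge1-3\eps$.
\end{proof}

\subsection{AU-CVLR with Restarts}

Algorithm~\ref{alg:restart} runs ordinary sweeps until they stall. It then restarts along the leading eigenvectors of $\Gamma_K$, performing one sweep inside a small ball at each restart. With $H,t,K,\delta$ as in Lemma~\ref{lem:hidden}, its parameters are
\[
\eta:=\min\{tH,\ \delta/\sqrt{8K}\},\qquad m:=\lceil2KH^2/\delta^2\rceil,\qquad I:=\lceil H^2/\eta^2\rceil .
\]

\begin{algorithm}[ht]
\caption{AU-CVLR with Restarts}\label{alg:restart}
\begin{algorithmic}[1]
\State From $\vt_0=0$, run sweeps until $J(\vt_j)-J(\vt_{j+1})<1/(16k+1)$. Set $U_0\gets\{\vt_j\}$.
\For{$i=0,\dots,I$}
\State $U_{i+1}\gets\emptyset$.
\For{$u\in U_i$}
\State $\vt\gets\argmin\{M(\beta(u),w):w\in\Theta,\ |w-u|\le\eta\}$. Record $(\beta(\vt),\vt)$.
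\State Compute orthonormal eigenvectors $e_l$ for the $\min\{m,n\}$ largest eigenvalues of $\Gamma_K(\vt)$.
\State Add to $U_{i+1}$ the \emph{children} of $u$: the point $\vt$ and the projections of all $u\pm\eta e_l$ onto $\Theta$.
\EndFor
\EndFor
\State \Return the recorded design with the smallest second moment.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[A dimension-free approximation scheme]\label{thm:scheme}
For $\eps\in(0,1/4)$, Algorithm~\ref{alg:restart} returns a design with $M\le M^\star/(1-3\eps)$. Its first line takes
\[
O\bigl(k\log\{2+\log(M_{\rm CV}/M^\star)\}+k^2\bigr)
\]
sweeps. The number of restarts is at most $N:=(2m+1)^{I+1}$, which depends only on $k$ and $\eps$. For fixed $k$, $\log N$ is polynomially bounded in $1/\eps$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:rate}, $\Delta_j\le64k+1$ once $j\ge\tau^{-1}\log(2+\Delta_0)$. Each further sweep before termination reduces $\Delta_j$ by at least $\tau$. This proves the sweep count. The restart count holds because each point has at most $2m+1$ children.

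At termination of the first line, \eqref{eq:rate} gives $\tau(\Delta_j-64k)\le\Delta_j-\Delta_{j+1}<\tau$, so $\Delta_j\le65k$. Applying \eqref{eq:growth} and \eqref{eq:stationary} at $\vt^\star$ then gives $|\vt_j-\vt^\star|\le(4+\sqrt{146})\sqrt k\le17\sqrt k$.

Call a child $u'$ of $u$ \emph{closer} if $|u'-\vt^\star|^2\le|u-\vt^\star|^2-\eta^2$. Following closer children from $U_0$, we reach within $I$ steps a point $u$ that has none. Let $\vt$ be the drift recorded at $u$, and put $v=\vt^\star-\vt$. Then $|v|\le17\sqrt k+\eta\le H$. We verify the other two hypotheses of Lemma~\ref{lem:hidden}.

Projection onto $\Theta$ does not increase distance to $\vt^\star$. Since no projection of $u\pm\eta e_l$ is closer, $|e_l^\top(\vt^\star-u)|<\eta$, and so $|e_l^\top v|\le2\eta$. By \eqref{eq:trace}, any remaining eigenvalues are at most $K/m$. Hence
\[
v^\top\Gamma_K(\vt)v\le4\eta^2K+KH^2/m\le\delta^2 .
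\]

Next, $\vt+av$ is feasible in line 5 for all small $a>0$. Otherwise we would have $|\vt-u|=\eta$ and $(\vt-u)^\top v\ge0$, which would make $\vt$ a closer child. The convex function $a\mapsto M(\beta(u),\vt+av)$ is therefore nondecreasing on $[0,1]$. By Lemma~\ref{lem:stale},
\[
J(\vt+tv)\ge\log M(\beta(u),\vt+tv)-4k(\eta+tH)^2
\ge J(\vt)-16kH^2t^2\ge J(\vt)-\eps t .
\]
Lemma~\ref{lem:hidden} now gives $M^\star=e^{J(\vt+v)}\ge(1-3\eps)e^{J(\vt)}$.
\end{proof}

\begin{remark}[Cost]
A restart requires two least-squares fits, one convex minimization, and the formation and diagonalization of one $n\times n$ matrix. The constant $N$ is far too large to use as a practical setting. Its significance is that it does not depend on the output, the number of controls, or the number of drift parameters.
\end{remark}

\section{Worst-Case Examples}\label{sec:examples}

All examples in this section are Gaussian. The first shows that the bounds of Section~\ref{sec:fixed} are sharp. The second shows that high accuracy is computationally hard.

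\subsection{A Control with a Barrier}

Take $n=d=1$ and $\Theta=\R$. Given a centered control $p$ and a barrier $c$, let $Y=p\,\mathbf 1\{X<c\}$, and put
\[
M_-(\vt):=\E[p^2L_\vt;X<c],\qquad M_+(\vt):=\E[p^2L_\vt;X\ge c].
\]
Then $M(\beta,\vt)=(1-\beta)^2M_-(\vt)+\beta^2M_+(\vt)$, so
\begin{equation}\label{eq:harmonic}
e^{-J}=1/M_-+1/M_+ .
\end{equation}
The control can cancel the residual on either side of the barrier, leaving the drift to handle the other side. These two strategies produce competing local minima.

\begin{theorem}[Sharpness]\label{thm:sharp}
Consider barrier examples of this form.
\begin{enumerate}
\item[(a)] For every $\sigma>1$, there is an example with spread at most $\sigma$ in which $J$ has a local minimum that is not global.
\item[(b)] For every $\sigma>1$, there is an example with spread at most $\sigma$ and a local minimum at which $M\ge e^{2(\sigma^2-1)}M^\star/(2\sigma^2+1)$.
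\item[(c)] As $k\to\infty$, there are examples with $p\in\Pk$ and a local minimum at which $M\ge e^{(8-o(1))k}M^\star$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a) and (b), fix $a>0$ and take $c=\sigma$. Let $p$ be bounded, centered, and supported on $[0,\delta]\cup[2\sigma-\delta,2\sigma]$. Scale its two pieces, each of mean zero, so that they contribute $1$ and $e^{2\sigma^2}/a$ to $\E p^2$. Every $\pi_{p,\vt}$ is supported on an interval of length $2\sigma$, so the spread is at most $\sigma$. By \eqref{eq:harmonic}, as $\delta\to0$, $e^{-J}$ converges locally uniformly to
\[
G(\vt)=e^{-\vt^2/2}+a\,e^{-(\vt-2\sigma)^2/2}.
\]
The strict inequalities between values of $G$ obtained below therefore hold for $e^{-J}$ when $\delta$ is small.

Part (a) now follows from the classical bimodality of a normal mixture. When $a=1$, $G$ is symmetric about $\sigma$, vanishes at infinity, and has $G''(\sigma)>0$. So its maximum on some interval $[\vt_1,\sigma]$ strictly exceeds both endpoint values. This remains true for $a$ slightly above $1$. For such $a$ we have $G(2\sigma-\vt)>G(\vt)$ whenever $\vt<\sigma$, so that local maximum is not global.

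For (b), take $a=e^{2\sigma^2-2}/(2\sigma^2)$. Then
\[
G(\vt)=e^{-\vt^2/2}\Bigl(1+\frac{e^{2\sigma\vt-2}}{2\sigma^2}\Bigr),
\]
so $G(\pm1/\sigma)<1<G(0)$. Thus $G$ has a local maximum in $(-1/\sigma,1/\sigma)$, with value below $1+1/(2\sigma^2)$. Since $G(2\sigma)>a$, the claim follows.

For (c), fix $\eps\in(0,1/4)$ and let $k\to\infty$. Put $u=(1-3\eps)\sqrt k$, $m=\lfloor\sqrt k\rfloor$, $\xi=z/(2\sqrt k)$, and
\[
q_+(z):=m^{-1/2}\sum_{k-m<j\le k}\He_j(z),\qquad q_-(z):=q_+(-z).
\]
Both have norm one. By \eqref{eq:hermite}, $(\xi-1)q_+$ has four coefficients of size $O(m^{-1/2})$ and at most $m$ others, of size $O(m^{1/2}/k)$. Hence
\begin{equation}\label{eq:edge}
\|(\xi\mp1)q_\pm\|\to0 .
\end{equation}
Let
\[
q:=\sqrt{1-\eps}\,q_-+\sqrt\eps\,q_+-\kappa\He_{\lfloor u^2\rfloor},\qquad p(x):=q(x+u),
\]
with $\kappa$ chosen so that $\E p=0$. The numbers $\E\He_j(X+u)=u^j/\sqrt{j!}$ decrease for $j\ge\lfloor u^2\rfloor$, and do so geometrically for $j\ge(1-\eps)k$. Therefore $\kappa\to0$.

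Take $c=-2(1-\eps)\sqrt k-u$, which corresponds to $\xi=-1+\eps$ under $z=x+u$. By \eqref{eq:edge}, the measure $q^2dP_0$ has limiting masses $1-\eps$ below the barrier and $\eps$ above it. The conditional means of $\xi$ on these two sets tend to $-1$ and $1$. By \eqref{eq:shift} and $\partial_\vt L_\vt=(\vt-x)L_\vt$,
\[
e^{-u^2}M_-(u)\to1-\eps,\qquad e^{-u^2}M_+(u)\to\eps,
\]
\[
(\log M_-)'(u)=(4-6\eps+o(1))\sqrt k,\qquad(\log M_+)'(u)=(-6\eps+o(1))\sqrt k .
\]
Differentiating \eqref{eq:harmonic} gives $J'(u)=(-2\eps+o(1))\sqrt k<0$. Since $J$ is coercive, its minimum on $[u,\infty)$ is attained at an interior point $\bar\vt$, which is a local minimizer.

Both $\log M_\pm$ are $1$-strongly convex. Thus $M_-(\bar\vt)\ge M_-(u)$ and $\log M_+(\bar\vt)\ge\log M_+(u)-\frac12(\log M_+)'(u)^2$. By \eqref{eq:harmonic},
\[
J(\bar\vt)\ge u^2-(18\eps^2+o(1))k .
\]
On the other hand, $L_c/L_u\le e^{-(u-c)^2/2}$ on $\{x<c\}$, and $u-c=4(1-2\eps)\sqrt k$. Hence
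\[
\log M^\star\le\log M_-(c)\le u^2-8(1-2\eps)^2k+O(1).
\]
Subtracting, and letting $\eps\to0$ sufficiently slowly, proves (c).
\end{proof}

\subsection{Linear Controls and Independent Sets}\label{sec:hard}

We now extend the example of Section~\ref{sec:intro} to many dimensions, where choosing the direction of the drift becomes a combinatorial problem. We use the following theorem of \citet{ms65}. If a graph on $m$ vertices has edge set $\mathcal E$ and independence number $\alpha$, then the minimum of $\sum_iy_i^2+2\sum_{\{i,j\}\in\mathcal E}y_iy_j$ over probability vectors $y$ is $1/\alpha$.

\begin{theorem}[Hardness of joint optimization]\label{thm:hard}
Let $Y$ be a cubic polynomial with rational coefficients, let the controls be $X_1,\dots,X_m$, and let $\Theta$ consist of all drifts in these $m$ coordinates. It is NP-hard to compute $M^\star$ to relative error $2^{-21}m^{-8}$.
\end{theorem}

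\begin{proof}
Given a graph on $m$ vertices, define a polynomial for each ordered pair $(i,j)$ by
\[
q_{ij}(x)=\begin{cases}
x_i^2-1,&i=j,\\
x_ix_j,&\{i,j\}\in\mathcal E,\\
x_i+\operatorname{sign}(j-i)\,x_j,&\text{otherwise.}
\end{cases}
\]
Let $U_{ij}$ be $m^2$ further standard normal inputs. With $c=1/(2m)$ and $\kappa=c^2/4$, take
\[
Y=1+c\sum_i(X_i^2-1)+\kappa\sum_{i,j}U_{ij}\,q_{ij}(X).
\]
Write $s=|\vt|^2$ and $b=\beta+2c\vt$. After the shift in \eqref{eq:shift}, the part of $R_\beta$ that does not involve $U$ is
\[
(1-cs+b^\top\vt)-b^\top X+c\sum_i(X_i^2-1).
\]
Its second moment is $(1-cs+b^\top\vt)^2+|b|^2+2mc^2$, whose minimum over $b$ is $(1-cs)^2/(1+s)+2mc^2$. This calculation holds for any $c$, and gives the formula in Section~\ref{sec:intro}. Here $2mc^2=c$.

The terms involving the $U_{ij}$ are orthogonal to that part and to each other. Moreover,
\[
\sum_{i,j}\E\,q_{ij}(X-\vt)^2=2m^2-2|\mathcal E|+(2m+2)s+\sum_i\vt_i^4+2\sum_{\{i,j\}\in\mathcal E}\vt_i^2\vt_j^2 .
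\]
The Motzkin--Straus theorem therefore gives $M^\star=\min_{s\ge0}\Phi_\alpha(s)$, where
\[
\Phi_a(s):=e^s\left\{\frac{(1-cs)^2}{1+s}+c+\kappa^2\Bigl(2m^2-2|\mathcal E|+(2m+2)s+\frac{s^2}{a}\Bigr)\right\}.
\]

It remains to separate the minima for $a=1,\dots,m$. Since $e^s\ge1+s$, we have $\Phi_a(s)\ge1+c-cs$. At $s=c/4\le1/8$, the bound $e^s\le1+s+s^2$ gives
\[
\Phi_a(s)\le1+c-cs+2s^2+3m^2\kappa^2\le1+c-c^2/16 .
\]
So every minimizer has $s\ge c/16$, and for $1\le a<m$,
\[
\min\Phi_a-\min\Phi_{a+1}\ge\frac{\kappa^2(c/16)^2}{m^2}=2^{-18}m^{-8}.
\]
Each minimum is below $2$. Since $\Phi_a(s)\ge ce^s$, it is attained in $[0,\log(4m)]$, where $\Phi_a'$ is polynomially bounded in $m$. A one-dimensional grid thus computes all $m$ minima to within $2^{-21}m^{-8}$ in polynomial time. An estimate of $M^\star$ with the stated relative error then identifies $\alpha$, which is NP-hard to compute.
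\end{proof}

Thus, unless $\mathrm P=\mathrm{NP}$, no method approximates $M^\star$ within a factor $1+\eps$ in time polynomial in both the input size and $1/\eps$, although the pure-CV and pure-LR problems are each convex.

\end{document}
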